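# A Short Proof of the Accuracy of Moment Propagation for Probit Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ormerod and Yu (2022): moment propagation for probit regression reproduces the Laplace mean to order $n^{-1}$ and the Laplace covariance to order $n^{-2}$. After a linear change of variables, the mean update is a perturbed gradient step and the covariance update sums a perturbed geometric series. Both rates can then be read off from the fixed point equations. The theorem was originally stated for predictors with two finite moments, and we show that it is false in that generality. Under two moments we prove error bounds involving the third and fourth sample moments, which give the stated rates when the fourth moment is finite. We also show that, in large samples, the algorithm converges from every initial mean.

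**Keywords:** Approximate Bayesian Inference, Laplace Approximation, Moment Propagation, Probit Regression.

## 1 Introduction

Mean field variational Bayes (MFVB) gives a fast fit of the probit model through the auxiliary variables of Albert and Chib (1993), but the variances it reports are too small (Consonni and Marin, 2007). The moment propagation (MP) method of Ormerod and Yu (2022) restores the missing variance using the law of total variance. Their main theorem (their Result 1) says that the converged MP mean and covariance lie within $O_p(n^{-1})$ and $O_p(n^{-2})$ of their Laplace counterparts.

Their argument compares the MP and MFVB iterates by induction, invokes convergence of the EM algorithm, and factorizes a matrix equation. It leaves several points open. The constants in the induction are not controlled as the number of iterations grows. Remainders are treated as uniform over the observations. The factorization drops cross terms that need not cancel, and the last step needs an unproved lower bound on the curvature of the log-posterior.

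A revision (Ormerod et al., n.d., Theorem 3) treats general two-block models under nine assumptions, and bounds the distance to the exact posterior covariance by $O_p(n^{-3/2})$. That statement does not give the rate $n^{-2}$. We have not examined the supplement to the revision, and the 2022 argument is the only earlier one for these rates that we know of.

We borrow several ideas. Dehaene and Barthelmé (2015) locate the fixed points of expectation propagation by bounding the gradient of the log-posterior and dividing by its curvature, and we treat the MP mean in the same way. Related accuracy results appear in Dehaene and Barthelmé (2018) and Katsevich and Rigollet (2024). Recovering the inverse information from the Jacobian of the EM map is the basis of Meng and Rubin (1991); see also Giordano et al. (2015) and Appendix E.2 of Ormerod and Yu (2022). Chak et al. (2026) characterize global strong concavity of the probit log-likelihood and quantify it for Gaussian predictors. Our Lemma 2 is their half-space argument, carried out in fixed dimension for general predictors.

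This paper makes three contributions.

1. We derive the two rates directly from the fixed point equations, without using MFVB or EM. The only tool beyond elementary analysis and probability is the uniform strong law over half-spaces.
2. We prove that converged values exist in large samples and do not depend on the initial mean.
3. We show that the original statement needs correcting. Both rates can fail when the predictors have only two moments.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The whole proof of the main theorem is in Appendices A and B. Appendices C and D prove the other two results.

## 2 Moment propagation for probit regression

Let $y_i\in\{0,1\}$ and $x_i\in\mathbb R^p$ for $i=1,\dots,n$, and put $z_i=(2y_i-1)x_i$. The likelihood is $\prod_i\Phi(z_i^T\beta)$ and the prior is $N_p(0,D^{-1})$, with $D$ fixed and positive definite. Write $\zeta_k$ for the $k$th derivative of $\log\Phi$. The gradient and negative Hessian of the log-posterior are

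$$
g(\beta)=\sum_i\zeta_1(z_i^T\beta)z_i-D\beta,\qquad H(\beta)=D-\sum_i\zeta_2(z_i^T\beta)z_iz_i^T .
$$

The Laplace approximation is $N_p(\hat\beta,V)$, where $g(\hat\beta)=0$ and $V=H(\hat\beta)^{-1}$.

MP uses the smoothed functions

$$
\xi_d(m,s)=\mathbb E\,\zeta_d(m+\sqrt s\,U),\qquad U\sim N(0,1),\quad d=1,2. \tag{1}
$$

Ormerod and Yu (2022) also give two numerical rules, DM and QUAD. For $0\le s<1/2$ each replaces (1) by a partial sum

$$
\xi_d(m,s)=\sum_{k=0}^{J}\frac{\zeta_{d+2k}(m)\,s^k}{2^kk!} \tag{2}
$$

with a fixed $J\ge1$ ($J=1$ for DM). Our results cover both (1) and (2), however $\xi_d$ is evaluated for $s\ge1/2$. Algorithm 1 is their Algorithm 6, with the steps merged as in their Appendix E.4.

> **Algorithm 1** MP for probit regression
>
> 1. Set $S=(\sum_i z_iz_i^T+D)^{-1}$ and $\Sigma=S$, and choose any $\mu\in\mathbb R^p$.
> 2. Compute $m_i=z_i^T\mu$, $\;s_i=z_i^T\Sigma z_i$ and $A=S\sum_i\{1+\zeta_2(m_i)\}z_iz_i^T$.
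> 3. Compute
> $$\mu^+=S\sum_i\{m_i+\xi_1(m_i,s_i)\}z_i,$$
> $$\Sigma^+=S+S\Big[\sum_i\{1+\xi_2(m_i,s_i)\}z_iz_i^T\Big]S+A\Sigma A^T.$$
> 4. Replace $(\mu,\Sigma)$ by $(\mu^+,\Sigma^+)$ and return to line 2.

The *converged values* $(\mu^*,\Sigma^*)$ are the limit of these iterates. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

## 3 Asymptotic accuracy

Let $p$ be fixed and $n\to\infty$. We use two assumptions.

**(A1)** The pairs $(x_i,y_i)$ are i.i.d., and $\eta(x)=P(y_1=1\mid x_1=x)$ lies in $(0,1)$.

**(A2)** $\mathbb E\|x_1\|^2<\infty$, and $\mathbb E(x_1x_1^T)$ is positive definite.

Assumption (A1) holds for i.i.d. data from the probit model with any true coefficient, and it also permits misspecification. Assumption (A2) follows from the finite, full rank covariance assumed by Ormerod and Yu (2022), and it also permits an intercept.

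Put $M_k=n^{-1}\sum_i\|x_i\|^k$. Under these assumptions the strong law gives $M_2=O(1)$ and $\max_{i\le n}\|x_i\|=o(n^{1/2})$. Hence, almost surely,

$$
n^{-1}S^{-1}\to\mathbb E(x_1x_1^T),\qquad M_3=o(n^{1/2}),\qquad M_4=o(n). \tag{3}
$$

**Result 1** *Assume (A1) and (A2). There is a constant $K$ such that, almost surely, for all large $n$ and every initial mean, the converged values of Algorithm 1 satisfy*

$$
\|\mu^*-\hat\beta\|\le\frac{KM_3}{n}\qquad\text{and}\qquad\|\Sigma^*-V\|_F\le\frac{KM_4}{n^2}. \tag{4}
$$

*In particular, if $\mathbb E\|x_1\|^4<\infty$, then almost surely, and hence in probability,*

$$
\|\mu^*-\hat\beta\|=O(n^{-1})\qquad\text{and}\qquad\|\Sigma^*-V\|_F=O(n^{-2}). \tag{5}
$$

The idea is to choose coordinates in which $S=I$. Apart from small remainders, the updates become

$$
\mu^+=\mu+g(\mu),\qquad \Sigma^+=I+A+A\Sigma A,\qquad\text{where } A=I-H(\mu).
$$

The first is stationary at $\hat\beta$. The second is stationary at $I+A+A^2+\cdots=H(\mu)^{-1}$. Because $\|A\|$ stays below one uniformly in $n$ and $\mu$, the remainders move these solutions by at most a constant times their own size. Appendix B gives the proof.

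**Remark:** The rate for the mean needs only three moments. With two moments, (3) and (4) still give errors $o(n^{-1/2})$ and $o(n^{-1})$, which are negligible on the scale of the Laplace approximation.

### 3.1 Convergence

Ormerod and Yu (2022) conjecture that the algorithm converges unless the covariance is too large. The next result confirms this in large samples. It parallels the theorem of Qin and Hobert (2019) that the convergence rate of the Albert–Chib sampler stays bounded away from one as $n$ grows.

**Result 2** *Assume (A1) and (A2), and fix $\rho\ge1$. Almost surely, for all large $n$, the iteration converges geometrically to one and the same limit from every start with $\mu\in\mathbb R^p$ and $0\preceq\Sigma\preceq\rho S$.*

### 3.2 The role of the assumptions

The original statement asserts (5), in probability, for all i.i.d. predictors with a finite, full rank covariance. It places no explicit condition on the responses. Each example below meets those hypotheses.

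**Result 3** *Let $p=1$.*

*(a) Let the data follow the probit model with true coefficient $0$, and suppose $0<\mathbb V(x_1)<\infty$ and $\mathbb E x_1^4=\infty$. Then $n^2(\Sigma^*-V)\to\infty$ in probability.*

*(b) If in (a) we have $P(x_1>t)=t^{-5/2}$ for $t\ge1$, then also $n|\mu^*-\hat\beta|\to\infty$ in probability.*

*(c) Let $x_i\sim\mathrm{Bernoulli}(1/2)$ independently, and let every $y_i=1$. Almost surely, no sequence of fixed points satisfies both bounds in (5), even along a subsequence.*

By (a), the fourth moment condition in Result 1 cannot be replaced by any weaker moment condition. By (c), some assumption on the responses is also needed.

## 4 Conclusion

The accuracy of MP for probit regression follows from a curvature bound, a Taylor bound and a geometric series. These give the rates of Ormerod and Yu (2022) under the weakest moment condition for which they hold in general, and they also give convergence of the algorithm.

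Our analysis keeps $p$ fixed and relies on the probit log-posterior being strongly concave everywhere, with curvature of order $n$. Logistic regression lacks this property (Chak et al., 2026), so other links may require a localization step. Convergence in small samples is not addressed here.

## Appendix A: Results for the probit likelihood

### A.1 Derivatives of $\log\Phi$

Write $e_d(m,s)=\xi_d(m,s)-\zeta_d(m)$. The facts about $\zeta_k$ below are classical (see Sampford, 1953, for the first). We include a proof for completeness.

**Lemma 1** *We have $-1<\zeta_2<0$ and $c_0\equiv\inf_{t\le0}\{-\zeta_2(t)\}>0$, and $\zeta_k$ is bounded for each $k\ge2$. There is a constant $C$ such that $|\zeta_3|\le C$ and*

$$
|e_d(m,s)|\le Cs\qquad\text{for } d=1,2,\quad m\in\mathbb R,\quad 0\le s<1/2 .
$$

*Proof.* Let $a_t$ be an $N(t,1)$ variable conditioned to be positive. Since $\Phi(t)/\phi(t)=\int_0^\infty e^{ta-a^2/2}\,da$, the cumulants of $a_t$ are

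$$
t+\zeta_1(t),\quad 1+\zeta_2(t),\quad \zeta_3(t),\quad \zeta_4(t),\ \dots
$$

The mean and variance are positive, so $\zeta_2>-1$ and $\zeta_2(t)=-\zeta_1(t)\{t+\zeta_1(t)\}<0$.

As $t\to\infty$, the moments of $a_t-t$ tend to those of $N(0,1)$. For $t<0$, the variable $|t|a_t$ has density proportional to $e^{-u-u^2/(2t^2)}$ on $u>0$. Its moments stay bounded as $t\to-\infty$, so those of $a_t$ tend to zero. Thus each $\zeta_k$ with $k\ge2$ has finite limits at $\pm\infty$, and $\zeta_2(-\infty)=-1$. By continuity these functions are bounded and $c_0>0$.

The bound on $e_d$ is now immediate for (2). For (1), Taylor's theorem and $\mathbb EU=0$ give $|e_d|\le\tfrac12 s\sup|\zeta_{d+2}|$. ∎

### A.2 Curvature

We use the following uniform strong law. If $z_1,z_2,\dots$ are i.i.d. in $\mathbb R^p$ and $\mathbb E|f(z_1)|<\infty$, then almost surely

$$
\sup_{\beta\in\mathbb R^p}\Big|\frac1n\sum_i f(z_i)1\{z_i^T\beta\le0\}-\mathbb E\big[f(z_1)1\{z_1^T\beta\le0\}\big]\Big|\to0. \tag{6}
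$$

This is the Glivenko–Cantelli theorem for half-spaces with an integrable weight (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7 and Lemma 2.6.18). The next proof follows Chak et al. (2026).

**Lemma 2** *Assume (A1) and (A2). There is a constant $\kappa\in(0,1)$ such that, almost surely, for all large $n$,*

$$
\kappa S^{-1}\preceq H(\beta)\preceq S^{-1}\qquad\text{for every }\beta\in\mathbb R^p .
$$

*Proof.* Lemma 1 gives

$$
c_0\sum_i 1\{z_i^T\beta\le0\}z_iz_i^T\preceq H(\beta)\preceq S^{-1}.
$$

Given $x_1$, at least one of the two values of $y_1$ makes $z_1^T\beta\le0$. Hence, for every $\beta$,

$$
\mathbb E\big[1\{z_1^T\beta\le0\}z_1z_1^T\big]\succeq G\equiv\mathbb E\big[\min\{\eta(x_1),1-\eta(x_1)\}\,x_1x_1^T\big].
$$

The matrix $G$ is positive definite by (A1) and (A2). Applying (6) to each entry shows that, for large $n$, $H(\beta)\succeq\tfrac12c_0nG$ for all $\beta$. The lower bound now follows from the first limit in (3). ∎

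## Appendix B: Proof of Result 1

We work on the probability one event where (3) and Lemma 2 hold, and take $n$ large. The constants in $O(\cdot)$ are nonrandom and do not depend on $n$ or on the initial values.

**Change of variables.** Make the substitutions

$$
z_i\mapsto S^{1/2}z_i,\qquad D\mapsto S^{1/2}DS^{1/2},\qquad \mu\mapsto S^{-1/2}\mu,\qquad \Sigma\mapsto S^{-1/2}\Sigma S^{-1/2}.
$$

These preserve $m_i$, $s_i$ and the form of the updates. The pair $(\hat\beta,V)$ transforms like $(\mu,\Sigma)$, and $S$ becomes $I$. We keep the same letters for the new quantities.

Now $A=I-H(\mu)$, so Lemma 2 gives $0\preceq A\preceq(1-\kappa)I$. Using $\sum_i z_iz_i^T=I-D$, the updates are exactly

$$
\mu^+=\mu+g(\mu)+r,\qquad \Sigma^+=I+A+A\Sigma A+Q, \tag{7}
$$

where $r=\sum_i e_1(m_i,s_i)z_i$ and $Q=\sum_i e_2(m_i,s_i)z_iz_i^T$.

Put $L_k=\sum_i\|z_i\|^k$ in the new coordinates. The original $S$ has norm $O(n^{-1})$, and $L_2=\operatorname{tr}(I-D)\le p$. By (3) and the Cauchy–Schwarz inequality,

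$$
L_3=O(n^{-1/2}M_3),\qquad L_4=O(n^{-1}M_4)\to0,\qquad L_3^2\le pL_4. \tag{8}
$$

**The covariance stays bounded.** Fix $\rho\ge3/\kappa$, and let $\mathcal B$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^p$ and $0\preceq\Sigma\preceq\rho I$. On $\mathcal B$, for large $n$, we have $0\le s_i\le\rho\|z_i\|^2\le\rho L_4^{1/2}<1/2$. Lemma 1 therefore gives

$$
\|r\|\le C\rho L_3,\qquad \|Q\|\le C\rho L_4\le1 .
$$

By (7),

$$
0\preceq I+Q\preceq\Sigma^+\preceq\{3+(1-\kappa)\rho\}I\preceq\rho I .
$$

The iteration starts at $\Sigma=I$, so it never leaves $\mathcal B$. This set is closed and the update is continuous on it, so $(\mu^*,\Sigma^*)$ is a fixed point in $\mathcal B$. From here on, $A$, $r$ and $Q$ are evaluated at this point.

**The mean.** By (7), $r=g(\hat\beta)-g(\mu^*)=\bar H(\mu^*-\hat\beta)$, where $\bar H\succeq\kappa I$ is the average of $H$ along the segment from $\hat\beta$ to $\mu^*$. Therefore

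$$
\|\mu^*-\hat\beta\|\le\|r\|/\kappa=O(L_3). \tag{9}
$$

**The covariance.** The matrix $W=H(\mu^*)^{-1}=I+A+A^2+\cdots$ satisfies $W=I+A+AWA$. Subtracting this from (7) gives

$$
\Sigma^*-W=A(\Sigma^*-W)A+Q. \tag{10}
$$

Since $\|A\|^2\le1-\kappa$, we obtain $\|\Sigma^*-W\|\le\|Q\|/\kappa=O(L_4)$.

Since $|\zeta_3|\le C$, the map $H$ is Lipschitz with constant $CL_3$. Thus

$$
\|W-V\|=\big\|W\{H(\hat\beta)-H(\mu^*)\}V\big\|\le\kappa^{-2}CL_3\|\mu^*-\hat\beta\|=O(L_3^2). \tag{11}
$$

By (8), $\|\Sigma^*-V\|_F\le\sqrt p\,\|\Sigma^*-V\|=O(L_4)$.

Returning to the original coordinates multiplies the bound for the mean by $O(n^{-1/2})$ and the bound for the covariance by $O(n^{-1})$. With (8), this gives (4). If $\mathbb E\|x_1\|^4<\infty$, the strong law keeps $M_3$ and $M_4$ bounded, and (5) follows. ∎

## Appendix C: Proof of Result 2

Use the coordinates of Appendix B, and enlarge $\rho$ if necessary so that $\rho\ge3/\kappa$. We showed that the update maps the closed set $\mathcal B$ into itself. By Banach's fixed point theorem, it suffices to show that it is a contraction there.

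For $0\le s<1/2$ we have $\partial_me_d=O(s)$ and $\partial_se_d=O(1)$, uniformly in $m$. For (2) this follows from Lemma 1 term by term. For (1) it follows from Lemma 1, Taylor's theorem and the identities

$$
\partial_me_d=\mathbb E\,\zeta_{d+1}(m+\sqrt s\,U)-\zeta_{d+1}(m),\qquad \partial_se_d=\tfrac12\,\mathbb E\,\zeta_{d+2}(m+\sqrt s\,U). \tag{12}
$$

Take two points of $\mathcal B$. Let $\Delta$ denote the difference of a quantity between them, and put $\delta=\|\Delta\mu\|+\|\Delta\Sigma\|$. We have $|\Delta m_i|\le\delta$ and $|\Delta s_i|\le\|z_i\|^2\delta$, and $s_i\le\rho\|z_i\|^2$ at both points. Hence $|\Delta e_d(m_i,s_i)|=O(\|z_i\|^2\delta)$, and

$$
\|\Delta r\|=O(L_3\delta),\qquad\|\Delta Q\|=O(L_4\delta),\qquad\|\Delta A\|\le CL_3\delta .
$$

The map $\mu\mapsto\mu+g(\mu)$ has Jacobian $I-H(\mu)$, so (7) gives

$$
\begin{aligned}
\|\Delta\mu^+\|&\le(1-\kappa)\|\Delta\mu\|+\|\Delta r\|,\\
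\|\Delta\Sigma^+\|&\le(1-\kappa)\|\Delta\Sigma\|+(1+2\rho)\|\Delta A\|+\|\Delta Q\| .
\end{aligned}
$$

By (8), the right-hand sides sum to at most $(1-\kappa/2)\delta$ for large $n$. ∎

## Appendix D: Proof of Result 3

### D.1 Heavy-tailed predictors

In parts (a) and (b), assumptions (A1) and (A2) hold, so the converged values exist by Result 2. We use the coordinates of Appendix B. The letter $c$ denotes a positive constant that may change between lines.

Given the predictors, the $z_i$ have independent fair signs and $\sum_iz_i^2\le1$. Hence $g(0)=\zeta_1(0)\sum_iz_i=O_p(1)$, and $|\hat\beta|\le|g(0)|/\kappa=O_p(1)$. By (9), $\mu^*=O_p(1)$. Since $\max_i|z_i|\to0$, both $\max_i|m_i|$ and $\max_is_i$ tend to zero in probability at the fixed point.

By (2) or (12), $\partial_se_d$ is continuous and equals $\tfrac12\zeta_{d+2}(0)$ at the origin. Therefore

$$
r=\Sigma^*\Big\{\tfrac12\zeta_3(0)\sum_iz_i^3+o_p(L_3)\Big\},\qquad Q=\Sigma^*\big\{\tfrac12\zeta_4(0)+o_p(1)\big\}L_4. \tag{13}
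$$

Here $\Sigma^*=V+o(1)$ and $V\ge1$. Differentiating $\zeta_2=-t\zeta_1-\zeta_1^2$ and using $\zeta_1(0)=\sqrt{2/\pi}$ gives

$$
\zeta_3(0)=\sqrt{2/\pi}\,(4/\pi-1)>0,\qquad \zeta_4(0)=8(\pi-3)/\pi^2>0 .
$$

**Part (a).** By (10) and (13), $\Sigma^*-W=Q/(1-A^2)\ge cL_4$ with probability tending to one. Combine this with (11) and return to the original coordinates, where $nS\to1/\mathbb Ex_1^2$ and $L_k=S^{k/2}nM_k$. With probability tending to one,

$$
n^2(\Sigma^*-V)\ge cM_4-O(M_3^2).
$$

Since $\mathbb Ex_1^4=\infty$, we have $M_4\to\infty$ almost surely. For any $T>0$, the Cauchy–Schwarz inequality gives

$$
M_3\le T^3+\Big(M_4\cdot n^{-1}\sum_ix_i^2\,1\{|x_i|>T\}\Big)^{1/2}.
$$

Letting $n\to\infty$ and then $T\to\infty$ shows that $M_3^2=o(M_4)$ almost surely. This proves (a).

**Part (b).** We use the stable limit theorem (Feller, 1971, Section XVII.5) in the following form. Let $w_i$ be i.i.d. and either positive or symmetric, with $P(|w_1|>t)=t^{-\alpha}$ for $t\ge1$, where $0<\alpha<1$. Then $n^{-1/\alpha}\sum_iw_i$ converges in distribution to a law with a density.

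In the original coordinates this applies to both $z_i^3$ and $|z_i|^3$, with $\alpha=5/6$. So $|\sum_iz_i^3|$ and $\sum_i|z_i|^3$ both have exact order $n^{6/5}$ in probability. Their ratio is unchanged by rescaling, so the term $o_p(L_3)$ in (13) is negligible.

In the new coordinates, $|\mu^*-\hat\beta|=|r|/\bar H\ge|r|$. In the original coordinates this gives $|\mu^*-\hat\beta|\ge cn^{-2}|\sum_iz_i^3|$ with probability tending to one. The right-hand side has exact order $n^{-4/5}$ in probability, which proves (b).

### D.2 Separated data

For part (c) we use the original coordinates. Let $N=\sum_ix_i\le n$, so that $N\to\infty$ almost surely. The mode and any fixed point satisfy

$$
N\zeta_1(\hat\beta)=D\hat\beta,\qquad N\xi_1(\mu^*,\Sigma^*)=D\mu^*. \tag{14}
$$

Repeated differentiation of $\phi/\Phi$ gives $\zeta_k(t)\sim(-t)^{k-1}\phi(t)$ as $t\to\infty$. The first equation in (14) then yields $\hat\beta\to\infty$, $\hat\beta=O(\sqrt{\log n})$ and $V^{-1}=D-N\zeta_2(\hat\beta)\sim D\hat\beta^2$.

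Suppose that (5) holds along a subsequence. Along it, $\mu^*\sim\hat\beta$, $\phi(\mu^*)\sim\phi(\hat\beta)$ and $(\mu^*)^2\Sigma^*\to1/D$. Dividing the two equations in (14) shows that

$$
\xi_1(\mu^*,\Sigma^*)/\phi(\mu^*)\to1 .
$$

Under (2), however, this ratio tends to $\sum_{k=0}^J(2D)^{-k}/k!>1$. Under (1), the inequality $\zeta_1\ge\phi$ bounds it below by

$$
\frac{\mathbb E\,\phi(\mu^*+\sqrt{\Sigma^*}\,U)}{\phi(\mu^*)}=\frac{1}{\sqrt{1+\Sigma^*}}\exp\Big\{\frac{(\mu^*)^2\Sigma^*}{2(1+\Sigma^*)}\Big\}\to e^{1/(2D)}>1 .
$$

Either case is a contradiction, which proves (c). ∎
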